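# Sharp Conditions for Efficient Target Parameter Estimation Using Widely Separated Uniform Linear Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positions and velocities of $Q$ targets are estimated by a radar with $M_t$ transmitting arrays and $M_r$ receiving half-wavelength uniform linear arrays of $L$ elements. The mean squared error (MSE) of the stochastic and deterministic maximum-likelihood (ML) estimators is studied when $M_t$, $M_r$ and $L$ vary jointly at fixed total energy. The analysis assumes Gaussian reflectivities, compact parameter sets with a minimum target separation, unambiguous waveforms, a nondegenerate geometry, $M_r\ge2$ and $L\ge4Q$.

Let $n=M_rL^2/(M_t+L)$. Both estimators are consistent in mean square if $n/\log L\to\infty$, and no estimator is consistent if $n/\log L$ stays below a small constant. In the former case, the stochastic ML estimator attains the stochastic Cramér–Rao lower bound (CRLB) if and only if $M_tM_r\to\infty$. The deterministic ML estimator then attains the reflectivity-averaged deterministic CRLB if and only if $L/M_t\to\infty$ and eventually $M_t(M_r-1)\ge3$. The last condition is necessary for any estimator, biased or not, to attain that bound uniformly.

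For one target of known velocity near the center of a circular layout with equal path gains, a large budget of receiving elements is shown to be best divided among $1+\lceil3/M_t\rceil$ suitably placed arrays.

**Index Terms:** Distributed arrays, MIMO radar, Cramér–Rao lower bound, Miller–Chang bound, maximum likelihood, antenna allocation.

## I. Introduction

A radar built from widely separated arrays can be enlarged by adding arrays or by lengthening them. Khomchuk, Blum and Bilik [1], extending the single-antenna study [2], derived its CRLBs and examined the two limits separately. They concluded that the stochastic ML estimator is consistent and efficient when $M_tM_r\to\infty$ with $L$ fixed, and that the deterministic one is so when $L\to\infty$ with $M_tM_r$ fixed. Their simulations showed that the bounds can predict the MSE poorly when there are few paths. They left open how a given number of elements should be grouped into arrays.

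More is known for a single array. The asymptotic covariances of both estimators were obtained in [3], [4], and large arrays with finitely many snapshots were treated in [5]. With few snapshots, the stochastic ML estimator misses its CRLB at high signal-to-noise ratio (SNR) [6], and outliers can dominate the MSE [7]. Recent related work includes a high-SNR error expansion for distributed passive radar [8] and a study of averaged CRLBs through the lower tail of the Fisher information [9]. The division of a fixed antenna budget among sites has been studied through the CRLB [10], [11]. To our knowledge, none of these works determines which joint growth of $(M_t,M_r,L)$ allows the actual MSE to reach the bounds.

This paper answers that question for uniform linear receiving arrays, the type simulated in [1], under the assumptions of Section II. The contributions are:

a) the consistency threshold, up to a constant factor;

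b) necessary and sufficient conditions for efficiency of both ML estimators above that threshold, stated for the full MSE matrix with outliers included;

c) the best achievable position MSE, up to logarithmic factors, when $M_t(M_r-1)$ is 1 or 2;

d) the optimal number of receiving arrays for a large element budget, in a symmetric single-target scenario.

Two conclusions of [1] are corrected along the way. The stochastic ML estimate of the target parameters *is* consistent when $L\to\infty$ with $M_t$ and $M_r\ge2$ fixed. Also, at fixed total energy and fixed $L$, the condition $M_tM_r\to\infty$ does not suffice for consistency: one needs $M_r/M_t\to\infty$.

The proofs combine the random-field approach to ML estimation [12], outage arguments familiar from fading channels [13], and lower bounds based on testing mixtures [14].

Section II gives the model and Section III the bounds. Section IV presents the results on ML estimation, Section V treats antenna allocation, and Section VI concludes. The technical proofs are in the appendices.

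## II. Signal Model

Index the $M=M_tM_r$ transmit-to-receive paths by $i=(k,l)$. Target $q$ has parameter $\psi^q=(p^q,v^q)$, its planar position and velocity. As in [1], path $i$ provides the $LN$-dimensional observation
$$
r_i=H_i(\psi)\alpha_i+e_i,\qquad H_i(\psi)=[h_i(\psi^1),\dots,h_i(\psi^Q)],
$$
where $N$ is the number of time samples and $e_i\sim\mathcal{CN}(0,\sigma^2I)$. Unless stated otherwise, $\alpha_i\sim\mathcal{CN}(0,A)$ with $A\succ0$. All these vectors are independent.

The total energy is shared by the transmitters, so the steering vectors have the form
$$
h_i=\sqrt\rho\,\gamma_if_i,\qquad \rho=\frac L{M_t},\qquad f_i(p,v)=a(u_l(p))\otimes b_k(z_i(p,v)).
$$
Here $u_l$ is the sine of the bearing at array $l$, and
$$
a(u)=L^{-1/2}\big(e^{j\pi(m-(L-1)/2)u}\big)_{m=0}^{L-1}.
$$
The unit vector $b_k(z)$ is the $k$th waveform at the delay–Doppler pair $z_i=(\tau_i(p),g_i(p)^Tv)$. The vector $g_i(p)$ is a fixed multiple of the sum of the unit vectors from $p$ toward the transmitter and the receiver. The gain $\gamma_i(p)$ collects the total energy, propagation loss and transmit beam pattern.

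Let $\mathcal P,\mathcal V\subset\mathbb R^2$ be compact and convex. The search set $\Psi$ consists of the points of $(\mathcal P\times\mathcal V)^Q$ whose positions are pairwise at least $\Delta_0>0$ apart. The true parameter lies in a compact set $\Psi_0\subset\operatorname{int}\Psi$ with nonempty interior. Targets may share a bearing or a range cell. If the velocities are known, their coordinates are deleted and all proofs remain valid.

We consider sequences of configurations in which $M_t,M_r,L,N$ and the array locations may vary, while $Q,A,\sigma^2,\Psi,\Psi_0$ are fixed. The following assumptions hold with constants common to the whole sequence. The letters $c,C$ denote positive constants whose values may change.

*Assumption 1 (Regular geometry):* On a fixed neighborhood of $\mathcal P\times\mathcal V$, all target-to-array distances and all $|\gamma_i|$ lie in $[c,C]$, receive bearings have modulus at most $\pi/2-c$, and bistatic angles are at most $\pi-c$. The derivatives of $\gamma_i$ and $b_k$ up to order three are continuous and bounded.

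*Assumption 2 (Unambiguous waveforms):* For any delay–Doppler pairs $z,z_1,\dots,z_m$ possible on one path, with $m\le2Q-1$,
$$
\operatorname{dist}\big(b_k(z),\operatorname{span}\{b_k(z_1),\dots,b_k(z_m)\}\big)\ge c\prod_{j}|z-z_j|.
$$

*Assumption 3 (Geometric diversity):* There is $\theta_0>0$ with the following property. For every position $p$ occurring in $\Psi_0$ and every line through $p$, at most $\max(1,M_r/3)$ receiving arrays are seen from $p$ within angle $\theta_0$ of that line.

For $Q=1$, Assumption 2 says that the ambiguity function has a single nondegenerate peak. For general $Q$, it holds for a stepped-frequency train of $4Q^2$ smooth pulses whose flat tops cover the delay spread, when delay and Doppler are unambiguous. To see this, give pulse $m+2Qm'$, $0\le m,m'<2Q$, the angular frequency $mf_0$, and let $T_r$ be the repetition interval. One sample per pulse yields the monomials $X_1^mX_2^{m'}$, where $X_1=e^{j(\Omega T_r-f_0\tau)}$, $X_2=e^{j2Q\Omega T_r}$ and $z=(\tau,\Omega)$. Each $z_j$ is then annihilated by a linear factor in $X_1$ or $X_2$ whose modulus at $z$ is at least $c|z-z_j|$.

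## III. CRLB

### A. Stochastic Model

The unknowns are $(\psi,A,\sigma^2)$, and $r_i\sim\mathcal{CN}(0,R_i)$ with $R_i=H_iAH_i^H+\sigma^2I$. The stochastic CRLB $\mathbf C_s$ is the $\psi$-block of the inverse Fisher information matrix.

### B. Deterministic Model

Let $\Pi_i$ project onto the range of $H_i$, and put $\Pi_i^\perp=I-\Pi_i$ and $\mu_i=H_i(\psi)\alpha_i$. Define
$$
J_{ab}=\frac2{\sigma^2}\operatorname{Re}\sum_i\mu_i^H\,\partial_a\Pi_i\,\partial_b\Pi_i\,\mu_i,\qquad
K_{ab}=\sum_i\operatorname{Tr}(\partial_a\Pi_i\,\partial_b\Pi_i).
$$
Since $(\partial_a\Pi_i)\mu_i=\Pi_i^\perp(\partial_aH_i)\alpha_i$, the deterministic CRLB of [1] is $\mathbf C_d=J^{-1}$. Its average $\mathbf C_E=E[J^{-1}]$ is the extended Miller–Chang bound (EMCB) [15], the benchmark used in the simulations of [1]. We also need
$$
\mathbf C_*=J^{-1}(J+K)J^{-1},
$$
the counterpart of the single-array covariance formula in [4].

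## IV. Maximum Likelihood Estimation

The stochastic ML estimator is a global minimizer of
$$
\mathcal L(\phi,\nu)=\sum_i\big(\log\det\tilde R_i+r_i^H\tilde R_i^{-1}r_i\big),\qquad
\tilde R_i=H_i(\phi)BH_i(\phi)^H+sI,
$$
over $\phi\in\Psi$ and $\nu=(B,s)$. Here $s$ and the eigenvalues of $B$ range over a fixed compact interval of $(0,\infty)$ that contains the true values in its interior. The deterministic ML estimator is a global minimizer over $\Psi$ of
$$
V(\phi)=\sum_i\|\Pi_i^\perp(\phi)r_i\|^2 .
$$

Estimated targets are labeled so as to minimize the squared position error. The resulting MSE matrices are $\mathrm{MSE}_s$ and $\mathrm{MSE}_d$. We write $X\sim Y$ if $Y^{-1/2}XY^{-1/2}\to I$ uniformly on $\Psi_0$. An estimator *attains* a bound $Y$ if its MSE matrix is $\sim Y$.

Besides $M$ and the per-path SNR scale $\rho$, the results involve
$$
n=\frac{M\rho^2}{1+\rho}=\frac{M_rL^2}{M_t+L},\qquad d=M_t(M_r-1),
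$$
and the condition
$$
M_r\ge2,\qquad L\ge4Q,\qquad n/\log L\to\infty. \tag{1}
$$
Assumptions 1–3 are in force in every theorem.

### A. Consistency

**Theorem 1.**

*(a) Under (1), both ML estimators satisfy $\sup_{\Psi_0}E|\hat\psi-\psi|^2\to0$.*

*(b) There is $c_0>0$ such that, if $n\le c_0\log L$ along the sequence or $n$ is bounded, no estimator is consistent at every point of $\Psi_0$. This holds even when $A$ and $\sigma^2$ are known.*

Part (a) is proved in Appendices C and D, and part (b) in Appendix E. For fixed $L\ge4Q$, consistency is thus equivalent to $M_r/M_t\to\infty$. For fixed $M_t$ and $M_r\ge2$, it holds whenever $L\to\infty$, since longer arrays also raise the SNR available for measuring delay and Doppler.

### B. Stochastic ML Estimator

**Theorem 2.** *Assume (1).*

*(a) The stochastic ML estimator attains $\mathbf C_s$ if and only if $M_tM_r\to\infty$.*

*(b) If $L/M_t\to\infty$ and $d\ge3$, it attains $\mathbf C_E$. If, in addition, $M$ is fixed, then*
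$$
\mathbf C_E\succeq(1-o(1))\frac{MQ}{MQ-1}\,\mathbf C_s. \tag{2}
$$

The proof is in Appendix D.

### C. Deterministic ML Estimator

**Theorem 3.** *Assume (1).*

*(a) If $d\ge3$, then $\mathrm{MSE}_d\sim E[\mathbf C_*]$, and*
$$
(1+c/\rho)\,\mathbf C_E\preceq E[\mathbf C_*]\preceq(1+C/\rho)\,\mathbf C_E. \tag{3}
$$

*(b) The deterministic ML estimator attains $\mathbf C_E$ if and only if $L/M_t\to\infty$ and eventually $M_t(M_r-1)\ge3$.*

*(c) Suppose instead that the reflectivities are nonrandom, with all moduli in a fixed compact subset of $(0,\infty)$. Then $\mathrm{MSE}_d\sim\mathbf C_*$, and $\mathbf C_d$ is attained if and only if $L/M_t\to\infty$.*

The condition on $d$ comes from fading. When all $d$ paths outside one receiving array fade, the target must be located along that array's line of sight by delay alone. The next theorem shows that no estimator avoids the cost of this event.

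**Theorem 4.** *Fix $M_t,M_r$ with $d\le2$, and let $L\to\infty$. Every estimator satisfies*
$$
\sup_{\Psi_0}E\sum_q|\hat p^q-p^q|^2\ge c\,\frac{(\log L)^d}{L^{d+1}}. \tag{4}
$$
*For $d\in\{1,2\}$, both ML estimators make the left side $O(L^{-d-1}(\log L)^{2d+3})$. The position block of $\mathbf C_E$ is $O(L^{-5/2})$ for $d=1$ and $O(L^{-3})$ for $d=2$. Hence no estimator attains $\mathbf C_E$ in these two cases.*

Appendices B and C prove Theorem 3(a), Theorem 3(c) and the upper bounds of Theorem 4, with one step for the stochastic estimator supplied by Appendix D. Appendix E proves (4).

Theorem 3(b) follows from these. Sufficiency is immediate from part (a). If $d\le2$ infinitely often, Theorem 4 applies to a subsequence. If eventually $d\ge3$ but $\rho$ is bounded along a subsequence, the left inequality in (3) rules out efficiency.

## V. Antenna Allocation

Consider one target of known velocity, and fix $M_t$. A budget of $N_a$ receiving elements is divided into $m\le N_a$ arrays of $L=\lfloor N_a/m\rfloor$ elements.

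For every $m$, let a layout be given whose receiving arrays face a point $p_0$ from a common distance $R$. Assume that $|\gamma_i(p_0)|=\gamma$ for all paths, and that the layouts satisfy Assumptions 1–3 near $p_0$ with common constants. Put
$$
m_*=1+\lceil3/M_t\rceil ,
$$
and suppose that the layout with $m_*$ arrays has its lines of sight to $p_0$ equally spaced modulo $\pi$.

**Theorem 5.** *In this setting, let $\Psi_0$ be a disc about $p_0$ of sufficiently small fixed radius $\varepsilon$. For all large $N_a$, either ML estimator with $m_*$ arrays has a smaller worst-case MSE on $\Psi_0$ than every estimator with $m\ne m_*$ arrays. This MSE is of order $N_a^{-3}$.*

*Proof.* Put $\kappa=\pi^2\gamma^2A/(6M_tR^2\sigma^2)$. Let $X_l=\sum_k|\alpha_{kl}|^2/A$ and $X=\sum_lX_l$. These are gamma variables of shapes $M_t$ and $M_tm$. We use $a^Ha'=0$ and $\|a'\|^2=\pi^2(L^2-1)/12$.

*Other values of $m$.* If $m<m_*$, then $d\le2$, and (4) shows that $N_a^3$ times the worst-case MSE diverges.

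Now let $m>m_*$. If the reflectivities are revealed, the trace of the Fisher information on the disc is at most $\kappa[(1+C\varepsilon)L^3+CL]X$. Applying (F3) conditionally on the reflectivities bounds the worst-case MSE below by
$$
E\,\frac4{\kappa[(1+C\varepsilon)L^3+CL]X+C_\varepsilon}. \tag{5}
$$
For $m>m_1$, Jensen's inequality makes (5) at least $4/(CN_a^3/m_1^2+C_\varepsilon)$. This eventually exceeds any prescribed multiple of $N_a^{-3}$ if $m_1$ is a large enough constant.

For each of the finitely many remaining $m$, Fatou's lemma shows that $\kappa N_a^3$ times (5) has lower limit at least $4m^3/[(M_tm-1)(1+C\varepsilon)]$. The function $4m^3/(M_tm-1)$ increases for $m\ge2$. At $m_*+1$ it equals
$$
\frac{108}{3M_t-1}\quad(M_t\ge3),\qquad \frac{256}7\quad(M_t=2),\qquad125\quad(M_t=1). \tag{6}
$$

*The value $m=m_*$.* Both ML estimators attain $\mathbf C_E$, which is of order $L^{-3}$ by Appendix B. The spatial and temporal parts of $\Pi_i^\perp\partial f_i$ are orthogonal, so dropping the temporal part can only decrease $J$. At $p_0$ the remaining part is $\kappa(L^3-L)\sum_lX_lw_lw_l^T$, where $w_l$ is the unit normal to the $l$th line of sight. The expected inverse of this remaining part is continuous in $p$, by Lemma 2 and dominated convergence. It therefore suffices to show that
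$$
\Theta=m^3E\operatorname{Tr}\Big(\sum_lX_lw_lw_l^T\Big)^{-1}
=\frac{4m^3}{M_tm-1}\,E\frac1{1-|Z|^2}
$$
is strictly below (6). Here $Z=\sum_lx_le^{2\pi jl/m}$, and the Dirichlet weights $x_l=X_l/X$ are independent of $X$.

For $M_t\ge3$, the two normals are orthogonal, so $\Theta=16/(M_t-1)<108/(3M_t-1)$.

For $M_t=2$, we have $1-|Z|^2=3(x_1x_2+x_1x_3+x_2x_3)\ge9(x_1x_2x_3)^{2/3}$. Since $E(x_1x_2x_3)^{-2/3}=20\,\Gamma(4/3)^3$, it follows that $\Theta\le48\,\Gamma(4/3)^3<35<256/7$.

For $M_t=1$, condition on $x_1+x_3$, which is $\mathrm{Beta}(2,2)$. The real and imaginary parts of $Z$ are then independent and uniform. Integrating shows that $Z$ has density $\frac32(1-s)_+$, where $s=|\operatorname{Re}Z|+|\operatorname{Im}Z|$. Thus $|Z|^2=s^2(1+u^2)/2$, where $s$ has density $6s(1-s)$ and $u$ is independent and uniform on $[0,1]$. We have
$$
Es^2=\tfrac3{10},\qquad E\tfrac1{1-s^2}=6(1-\log2),\qquad
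E\tfrac{1+u^2}2=\tfrac23,\qquad E\big(\tfrac{1+u^2}2\big)^k\le\tfrac7{15}\quad(k\ge2).
$$
Expanding $1/(1-|Z|^2)$ as a geometric series gives
$$
\Theta\le\frac{256}3\Big[\frac65+\frac7{15}\Big(6(1-\log2)-\frac{13}{10}\Big)\Big]<124<125.\qquad\blacksquare
$$

## VI. Conclusions

Under the stated assumptions, consistency is governed by the size of $M_rL^2/(M_t+L)$ relative to $\log L$. Above that threshold, stochastic ML is efficient exactly when the number of paths diverges. Deterministic ML attains the EMCB exactly when the per-path SNR diverges and at least three paths remain after any one receiving array is removed. In the symmetric scenario of Section V, the best design for a large budget uses four receiving arrays for one transmitter, three for two transmitters, and two otherwise.

All results are asymptotic. The constant in the consistency threshold and the exact power of the logarithm in Theorem 4 are not determined here.

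## Appendix A: A Global Lower Bound on the Misfit

In the appendices we rescale so that $\sigma^2=1$. In Appendices A–D, $M_r\ge2$ and $L\ge4Q$. All estimates are uniform on $\Psi_0$. The letter $U$ denotes a nonnegative random variable, possibly different at each occurrence, each of whose moments is bounded along the sequence.

We use the coordinates $t=S(\phi-\psi)$, where $S$ multiplies each position coordinate by $L$. Derivatives, information matrices and bounds refer to these coordinates, which does not affect the relation $\sim$. In them, $f_i$ has bounded derivatives up to order three.

Define
$$
\beta_i^q=\sqrt\rho\,\gamma_i(p^q)\alpha_i^q,\qquad T^q=\sum_i|\beta_i^q|^2,\qquad D(\phi)=\sum_i\|\Pi_i^\perp(\phi)\mu_i\|^2.
$$
Let $w_l(p)$ be the unit normal to the line from array $l$ to $p$. Let $\lambda^q$ be the smaller of the least eigenvalues of
$$
\sum_i|\beta_i^q|^2w_l(p^q)w_l(p^q)^T\quad\text{and}\quad\sum_i|\beta_i^q|^2g_i(p^q)g_i(p^q)^T.
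$$
Put $T=\sum_qT^q$, $\lambda=\min_q\lambda^q$ and $\Lambda=\lambda/(M\rho)$. Then $T\le UM\rho$ and $\Lambda\le U$.

For $\phi\in\Psi$, let $(\Delta p^q,\Delta v^q)$ be the displacement from $\psi^q$ to the target of $\phi$ nearest to it in position. Put $t^q=(L\Delta p^q,\Delta v^q)$.

**Lemma 1.** *On $\Psi$, the eigenvalues of $H_i^HH_i/\rho$ lie in $[c,C]$, and*
$$
D(\phi)\ge c\sum_q\big[\lambda^q\min(1,|t^q|^2)+T^q|\Delta p^q|^2\big]. \tag{7}
$$

*Proof.* For single-target parameters $\xi=(p,v)$ and $\xi'$, put
$$
\delta_i(\xi,\xi')=\max\{\min(1,L|\Delta u_l|),\,|\Delta z_i|\}.
$$

*Step 1: geometry.* Let $s$ be the path length, $b$ the baseline, and $\vartheta$ the angle at the receiver between transmitter and target. The receive range equals $(s^2-b^2)/[2(s-b\cos\vartheta)]$, and the bound on the bistatic angle gives $s-b\ge c$. Hence $|\Delta p|\le C(|\Delta u_l|+|\Delta\tau_i|)$.

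The sine of the bearing difference is $|w_l(p)^T\Delta p|$ divided by a range, so $|\Delta u_l|\ge c|w_l(p)^T\Delta p|$. Also, $|g_i(p)^T\Delta v|\le|\Delta z_i|+C|\Delta p|$. Therefore
$$
\delta_i^2\ge c\big[\min(1,L^2(w_l^T\Delta p)^2)+|\Delta p|^2+(g_i^T\Delta v)^2\big]. \tag{8}
$$

*Step 2: an annihilating filter.* We claim that, for $m\le2Q-1$,
$$
\operatorname{dist}\big(f_i(\xi),\operatorname{span}\{f_i(\xi_1),\dots,f_i(\xi_m)\}\big)\ge c\prod_{h=1}^m\delta_i(\xi,\xi_h). \tag{9}
$$
Let $u,u_1,\dots,u_m$ be the corresponding bearing sines at this array. Let $\mathcal H$ contain the indices $h$ for which the spatial term attains the maximum in $\delta_i(\xi,\xi_h)$. We may assume all $\delta_i(\xi,\xi_h)>0$.

For $h\in\mathcal H$, take $k_h=1$ if $|u-u_h|>1$, and $k_h=\min(\lfloor L/(4Q)\rfloor,\lfloor1/|u-u_h|\rfloor)$ otherwise. Since $|u-u_h|\le2-c$,
$$
|e^{j\pi k_hu}-e^{j\pi k_hu_h}|\ge c\min(1,L|u-u_h|).
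$$
The polynomial
$$
\prod_{h\in\mathcal H}\big(X^{k_h}-e^{j\pi k_hu_h}\big)\sum_{m'=0}^{\lceil L/2\rceil-1}(Xe^{-j\pi u})^{m'}
$$
has degree less than $L$ and coefficient norm at most $4^Q\sqrt L$. Its normalized coefficients define a unit functional that vanishes on $a(u_h)$ for $h\in\mathcal H$ and has modulus at least $c\prod_{\mathcal H}\delta_i(\xi,\xi_h)$ on $a(u)$. Assumption 2 provides a corresponding temporal functional for the other indices. The tensor product of the two functionals proves (9).

*Step 3: conclusion.* By (8), (9) and the target separation, each column of $H_i/\sqrt\rho$ is at distance at least $c$ from the span of the others. This gives the eigenvalue bounds.

Next apply (9) to $\psi^q$, against the $Q$ targets of $\phi$ and the other $Q-1$ true targets. All of these, except possibly the nearest target of $\phi$, are at least $\Delta_0/2$ from $p^q$. Thus $\|\Pi_i^\perp(\phi)\mu_i\|\ge c|\beta_i^q|\delta_i$ for every $q$, with $\delta_i$ evaluated at that nearest target. Square, average over $q$, sum over $i$, and use (8) together with
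$$
\min(1,L^2(w_l^T\Delta p)^2)\ge\big(w_l^T\Delta p/|\Delta p|\big)^2\min(1,L^2|\Delta p|^2).
$$
This gives (7). $\blacksquare$

If every $|\Delta p^q|<\Delta_0/2$, the nearest-target assignment is the optimal labeling. Otherwise some $|\Delta p^q|\ge c$. In both cases, an optimally labeled $\phi$ satisfies
$$
D(\phi)\ge c\lambda\min(1,|t|^2), \tag{10}
$$
and its squared position error is at most $C\sum_q|\Delta p^q|^2$.

Fix a small $r_0\le1$ such that the ball $|t|\le r_0$ lies in the interior of $\Psi$ and consists of optimally labeled points. By continuity, we may also require the eigenvalue bounds of Lemma 1 to hold within scaled distance $r_0$ of $\Psi$. There, the derivatives of $\Pi_i$ of orders one to three have bounded norm, bounded rank and zero trace.

## Appendix B: Fading and the Size of the Bounds

Put $d_*=M_t(M_r-\max(1,\lfloor M_r/3\rfloor))$. Then $M/2\le d_*<M$. Moreover, $d_*=d$ if $d\le2$, and $d_*\ge3$ if $d\ge3$.

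**Lemma 2.** *For each $q$ there is a bounded number of nonrandom sets $\mathcal I$, each consisting of $d_*$ paths, such that $\lambda^q\ge c\min_{\mathcal I}\sum_{i\in\mathcal I}|\beta_i^q|^2$. Consequently,*
$$
P(\Lambda\le x)\le(Cx)^{d_*}\qquad(x>0). \tag{11}
$$

*Proof.* Take a finite net of directions with angular spacing at most $\theta_0/4$, and fix a net direction $o$. By Assumption 3, there are $d_*$ paths for which $|w_l^To'|\ge c$ for every unit vector $o'$ within angle $\theta_0/4$ of $o$.

The vector $g_i$ has length at least $c$ and bisects the directions to the transmitter and the receiver. For fixed $k$, it is within $\theta_0/2$ of being perpendicular to $o$ only if the receiver is seen within $\theta_0$ of one particular direction. Hence there are also $d_*$ paths with $|g_i^To'|\ge c$ for all such $o'$. This proves the first claim.

For fixed $q$, the variables $|\beta_i^q|^2/\rho$ are independent and have bounded densities. A sum of $d_*$ of them is at most $CMx$ with probability at most $(C'Mx)^{d_*}/d_*!$. Since $d_*!\ge(d_*/e)^{d_*}$ and $M\le2d_*$, a union bound gives (11). $\blacksquare$

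We have $J=\nabla^2D(0)$, so $c\lambda I\preceq J\preceq CT\,I$. By (11), $E\lambda\ge cM\rho$, and thus $EJ\asymp M\rho I$.

For any vector $x$,
$$
x^T(EJ)x\le C\rho\sum_i\|\partial_x\Pi_i\|_F^2=C\rho\,x^TKx.
$$
Together with the boundedness of $\partial\Pi_i$, this gives $K\asymp MI$.

If $d\ge3$, (11) bounds every moment of $1/\Lambda$ of order less than three. Therefore
$$
\mathbf C_E\asymp\frac I{M\rho},\qquad E[J^{-1}KJ^{-1}]\asymp\frac I{M\rho^2},\qquad E[\mathbf C_*]\asymp\frac In, \tag{12}
$$
which proves (3).

If $d=2$, then $E[1/\lambda]=O(1/L)$, so the unscaled position block of $\mathbf C_E$ is $O(L^{-3})$.

If $d=1$, there are two paths. By (7), the unscaled position block of target $q$ is at most $CL^{-2}E[1/(\lambda^q+T^q/L^2)]\,I$. The weighted arithmetic–geometric mean inequality gives
$$
\lambda^q+T^q/L^2\ge cL^{-1/2}\big(\min_i|\beta_i^q|^2\big)^{3/4}\big(\max_i|\beta_i^q|^2\big)^{1/4}.
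$$
Exponential variables have finite moments of orders $-3/4$ and $-1/4$, so the block is $O(L^{-5/2})$.

## Appendix C: The Deterministic ML Estimator

Assume (1). By passing to subsequences, it suffices to treat three cases:

- **Case I:** $M_t,M_r$ are fixed, so that $\rho\asymp n\asymp L\to\infty$.
- **Case II:** $M\to\infty$ and $\rho\to\infty$.
- **Case III:** $M\to\infty$ and $\rho$ is bounded.

Put $y=\log(nL)$, so that $y=o(n)$. Let $\eta=M+y^2$ in Cases I and II, and $\eta=\sqrt{My}$ in Case III. In each case $y+\sqrt{My}\le C\eta$. Since $n\le M\rho$ and $L\le M\rho$,
$$
\frac\eta{M\rho}=o(\rho^{-1/2})\ \text{ in Cases I and II},\qquad
\frac\eta{M\rho}\le\sqrt{y/n}\to0\ \text{ in Case III}. \tag{13}
$$

*1) Global control of the noise.* Up to a term independent of $\phi$, we have $V=D+Y-W$, where
$$
Y(\phi)=2\operatorname{Re}\sum_ie_i^H\Pi_i^\perp(\phi)\mu_i,\qquad
W(\phi)=\sum_i\big(e_i^H\Pi_i(\phi)e_i-Q\big).
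$$
The scaled search set is covered by $CL^{2Q}$ balls of radius $r_0$. By (F1) and (F2), $\sup|W|\le C(\sqrt{My}+y)$ outside an event of probability $O((nL)^{-3})$.

Outside another such event, $T\le nL\,M\rho$, and hence $T/\sqrt M\le2(nL)^{3/2}$. Given the reflectivities, the field $Y/(D+\sqrt M)^{1/2}$ is Gaussian with variance at most 2. Because $|\nabla D|\le C\sqrt{DT}$, its first derivatives have variance at most $CT/\sqrt M$. Apply (F2) with balls of radius $r_0(1+T/\sqrt M)^{-1/2}$, whose number is $e^{O(y)}$. This bounds the supremum of the field by $C\sqrt y$, with the same order of exceptional probability.

We obtain an event $\mathcal G$, with $P(\mathcal G^c)=O((nL)^{-3})$, on which all $\phi\in\Psi$ satisfy
$$
V(\phi)-V(\psi)\ge\tfrac12D(\phi)-C\eta .
$$
Steps 2 and 3 apply to any estimator for which
$$
V(\hat\psi)\le V(\psi)+C\eta\quad\text{on }\mathcal G. \tag{14}
$$
The deterministic ML estimator satisfies (14) by definition.

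*2) Consistency and outliers.* On $\mathcal G$ we have $D(\hat\psi)\le C\eta$, so $\min(1,|\hat t|^2)\le C\eta/\lambda$ by (10). This tends to zero in probability by (11) and (13). Since $\Psi$ is bounded, mean-square consistency follows.

Let $\mathcal B=\{\lambda\le C_1\eta\}$, with $C_1$ large enough that $|\hat t|<r_0$ on $\mathcal G\setminus\mathcal B$. Applying (7) target by target gives, on $\mathcal G$,
$$
\sum_q|\hat p^q-p^q|^2\le\frac C{L^2}\min\Big(1,\frac\eta\lambda\Big)+C\sum_q\mathbf 1\{\lambda^q\le C_1\eta\}\min\Big(1,\frac\eta{T^q}\Big). \tag{15}
$$

In Case I, $\eta=O(\log^2L)$. The event $\lambda^q\le C_1\eta$ forces $\sum_{\mathcal I}|\beta_i^q|^2\le C\eta$ for one of the sets of Lemma 2, which has probability $O((\eta/L)^{d_*})$. For a path $i_0\notin\mathcal I$, the variable $|\beta_{i_0}^q|^2\le T^q$ is independent of that sum, and
$$
E\min(1,\eta/|\beta_{i_0}^q|^2)\le C(\eta/L)\log L.
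$$
The second term of (15) therefore has mean
$$
O\big(L^{-d_*-1}(\log L)^{2d_*+3}\big). \tag{16}
$$
By (11), the first term has mean $O(L^{-3}\log^3L)$. This proves the MSE upper bound in Theorem 4.

From now on let $d\ge3$. We claim that
$$
nE\big[|\hat t|^2;\ \mathcal B\cup\mathcal G^c\big]\to0. \tag{17}
$$
Since $|\hat t|\le CL$, the contribution of $\mathcal G^c$ vanishes. In Case I, (15) and (16) bound the rest by $CL\,P(\mathcal B)+CL^{2-d_*}(\log L)^{2d_*+3}$, which tends to zero. In the other cases the rest is at most $C(M\rho)^3P(\mathcal B)$. By (11) and (13), this is eventually at most $C(M\rho)^3\rho^{-M/4}$ in Case II and $CM^32^{-M}$ in Case III. Both tend to zero.

*3) Local expansion.* On $|t|\le r_0$, (F1) and (F2) bound the first two derivatives of $Y-W$ by $U\sqrt{M(1+\rho)}=UM\rho/\sqrt n$. The third derivatives of $D$ are at most $CT$. Hence, on this ball,
$$
V(t)-V(0)\ge c\lambda|t|^2-\frac{UM\rho}{\sqrt n}|t|,\qquad
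\|\nabla^2V(t)-J\|\le UM\rho\big(|t|+n^{-1/2}\big). \tag{18}
$$
Suppose that on $\mathcal G\setminus\mathcal B$ the estimator satisfies
$$
\sqrt n\,|\hat t|\le U/\Lambda,\qquad \nabla V(\hat t)=o_P(M\rho/\sqrt n). \tag{19}
$$
For the deterministic ML estimator, the first property follows from (18), and the gradient vanishes.

Put $t_*=-J^{-1}\nabla V(0)$, so that $\sqrt n|t_*|\le U/\Lambda$. Expanding the gradient by (18) gives $\sqrt n(\hat t-t_*)\to0$ in probability. By (11) and Hölder's inequality, $U/\Lambda$ is bounded in $L^{5/2}$. Uniform integrability and (17) then give
$$
nE|\hat t-t_*|^2\to0.
$$

Finally,
$$
\partial_aV(0)=-\sum_i\big(2\operatorname{Re}\,e_i^H\partial_a\Pi_i\mu_i+e_i^H\partial_a\Pi_ie_i\big).
$$
Given the reflectivities, the linear and quadratic parts are centered and uncorrelated, with covariances $J$ and $K$. Thus $E[t_*t_*^T]=E[\mathbf C_*]$. By (12), every estimator satisfying (14) and (19) has MSE matrix $\sim E[\mathbf C_*]$. This proves Theorem 3(a).

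For the nonrandom reflectivities of Theorem 3(c), the first claim of Lemma 2 gives $\lambda\asymp T\asymp M\rho$. Thus $\mathcal B$ is eventually empty, and Steps 1 and 3 give $\mathrm{MSE}_d\sim\mathbf C_*$ with no condition on $d$. The matrix $K\asymp MI$ does not depend on the reflectivities, so $\mathbf C_*-\mathbf C_d\asymp\rho^{-1}\mathbf C_d$. This proves Theorem 3(c). $\blacksquare$

## Appendix D: The Stochastic ML Estimator

*1) Cases I and II.* With $G_i=H_i(\phi)^HH_i(\phi)$, the criterion splits as
$$
\mathcal L=M(LN-Q)\log s+MQ\log\rho+V(\phi)/s+\Phi(\phi,\nu),
$$
$$
\Phi=\sum_i\Big[\log\det\frac{sI+BG_i}\rho+r_i^HX_ir_i\Big],\qquad
X_i=H_iG_i^{-1}(B+sG_i^{-1})^{-1}G_i^{-1}H_i^H.
$$
By Lemma 1, the logarithmic terms and the matrices $\rho X_i$ are bounded together with their derivatives up to order three in $(t,\nu)$. These matrices and derivatives have bounded rank, and $\|R_i\|\le C\rho$.

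By (F1) and (F2), we may shrink $\mathcal G$, keeping $P(\mathcal G^c)=O((nL)^{-3})$, so that $\Phi$ and its first two derivatives are everywhere at most $C(M+y)$ on $\mathcal G$. The inequality $\mathcal L(\hat\psi,\hat\nu)\le\mathcal L(\psi,\hat\nu)$ then gives (14). Consistency and the upper bound in Theorem 4 follow from Appendix C.

To verify (19), put $\nu_0=(A,1)$ and $\omega=\|B-A\|_F+\sqrt{LN}|s-1|$. The score and $\nabla V(0)$ are centered, so $\nabla_t\Phi(0,\nu_0)$ is centered too. By (F1), its norm is at most $U\sqrt M$. Hence, on $\mathcal G$ and for $|t|\le r_0$,
$$
|\nabla_t\Phi(t,\nu)|\le U\sqrt M+C(M+y)(|t|+\omega). \tag{20}
$$

At $t=0$, the data split into the independent vectors $\Pi_i^\perp r_i$ and $G_i^{-1}H_i^Hr_i$. Under $\nu$, their covariances are $sI_{LN-Q}$ and $B+sG_i^{-1}$. By (F4), the mean of $\mathcal L(0,\nu)-\mathcal L(0,\nu_0)$ is at least $cM\omega^2$. Its centered part consists of $(1/s-1)(V(0)-EV(0))$ and the increment of $\Phi-E\Phi$. By (F1) and (F2), each is at most $U\sqrt M\omega$, uniformly in $\nu$. Thus
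$$
\mathcal L(0,\nu)-\mathcal L(0,\nu_0)\ge cM\omega^2-U\sqrt M\,\omega. \tag{21}
$$

Combine (18), (20) and (21) with $\mathcal L(\hat t,\hat\nu)\le\mathcal L(0,\nu_0)$. On $\mathcal G\setminus\mathcal B$ this gives
$$
c\lambda|\hat t|^2+cM\hat\omega^2\le U\sqrt{M\rho}\,|\hat t|+U\sqrt M\,\hat\omega+C(M+y)|\hat t|(|\hat t|+\hat\omega).
$$
Since $M+y\le\eta$ and $(M+y)^2/M\le2\eta$, the last term is absorbed into the left side when $C_1$ is large. It follows that $\lambda|\hat t|^2+M\hat\omega^2\le U/\Lambda$. This gives the first part of (19), and also $\sqrt M\hat\omega=O_P(1)$.

Stationarity in $t$ and (20) now give
$$
\nabla V(\hat t)=-\hat s\,\nabla_t\Phi(\hat t,\hat\nu)=O_P(\sqrt M+y)=o_P(\sqrt{M\rho}).
$$
So (19) holds. For $d\ge3$, Appendix C and (3) yield $\mathrm{MSE}_s\sim\mathbf C_E$.

*2) Comparison of the bounds in Cases I and II.* The matrix $\mathbf C_s^{-1}$ is the covariance of the residual of the $t$-score after linear regression on the $\nu$-scores. Changing the sign of every $\Pi_i^\perp r_i$ preserves the law of the data and the $\nu$-scores, but reverses $\nabla V(0)$. So $\nabla V(0)$ is uncorrelated with those scores, and the residual is $-\nabla V(0)$ plus a vector of second moment $O(M)$. Since $EJ\asymp M\rho I$ and $K\asymp MI$,
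$$
\mathbf C_s\sim(EJ)^{-1}. \tag{22}
$$

In Case II, $J$ is a sum of $M$ independent terms of size at most $U\rho$, so $(J-EJ)/(M\rho)\to0$ in probability. By (11), $M\rho J^{-1}$ is uniformly integrable. Hence $\mathbf C_E\sim(EJ)^{-1}$, and $\mathbf C_s$ is attained.

In Case I with $d\ge3$, write $J=XJ_0$, where $X=\sum_i\alpha_i^HA^{-1}\alpha_i$ is gamma of shape $MQ$. The matrix $J_0$ depends only on the direction of the whitened reflectivity vector, so it is independent of $X$. Convexity of matrix inversion gives
$$
\mathbf C_E\succeq\frac{(EJ_0)^{-1}}{MQ-1}=\frac{MQ}{MQ-1}(EJ)^{-1},
$$
which proves (2). In Case I with $d\le2$, the unscaled position block of $\mathbf C_s$ is $O(L^{-3})$ by (22), whereas (4) is of larger order. Thus $\mathbf C_s$ is never attained in Case I.

*3) Case III.* Now $n\asymp M\rho^2\le CM$, and every $\tilde R_i$ has its eigenvalues in $[c,C]$. Label $\phi$ optimally, permuting $B$ accordingly. Write $\tilde R_i-R_i=(s-1)I+\Sigma_i$. Since $\Sigma_i$ has rank at most $2Q\le LN/2$,
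$$
\|\tilde R_i-R_i\|_F^2\ge c\big[LN(s-1)^2+\|\Sigma_i\|_F^2\big].
$$
Multiplying $\Sigma_i$ by $\Pi_i^\perp(\phi)$ and using Lemma 1 and (10) gives
$$
\sum_i\|\Sigma_i\|_F^2\ge c\rho\,ED(\phi)\ge cn\min(1,|t|^2).
$$
Also $\|\Sigma_i\|_F\ge c\rho\|B-A\|_F-C\rho|t|$. Hence, by (F4),
$$
E[\mathcal L(t,\nu)-\mathcal L(0,\nu_0)]\ge cn\min(1,|t|^2+\|B-A\|_F^2)+cMLN(s-1)^2. \tag{23}
$$

Write $\mathcal L-E\mathcal L=Z_0/s+Z_1(t,\nu)$, where $Z_0=\sum_i(\|r_i\|^2-E\|r_i\|^2)$. The centered form $Z_1$ has matrices
$$
\tilde R_i^{-1}-I/s=-s^{-1}H_i(sB^{-1}+G_i)^{-1}H_i^H.
$$
These matrices and their derivatives up to order three have bounded rank and norm $O(\rho)$.

By (F1) and (F2), outside an event of probability $O((nL)^{-3})$, we have $|Z_0|\le C\sqrt{MLNy}$ and $\sup|Z_1|\le C\sqrt{ny}$. The right side of (23) at the estimate is then $O(\sqrt{ny})=o(n)$, so $(\hat t,\hat\nu)$ lies within $o(1)$ of $(0,\nu_0)$. The exceptional event contributes $o(1)$ to $nE|\hat t|^2$. In particular, the estimator is consistent in mean square.

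Introduce the coordinates
$$
x=\big(\sqrt n\,t,\ \sqrt n(B-A),\ \sqrt{MLN}(s-1)\big).
$$
On a fixed neighborhood of $(0,\nu_0)$, the centered criterion has $x$-gradient at most $U$ and $x$-Hessian at most $U/\sqrt n$. By (23), $|\hat x|\le U$ outside the exceptional event. Likewise, (23) and the gradient bound show that the Fisher information $\mathcal F$ for $x$ satisfies $\mathcal F\asymp I$.

The $x$-derivatives of $\tilde R_i$ of order $m=1,2,3$ have Frobenius norm $O(M^{-1/2}n^{-(m-1)/2})$. In the Frobenius norm, the function $\tilde R\mapsto\log\det\tilde R+\operatorname{Tr}(\tilde R^{-1}R_i)$ has first derivative $O(\|\tilde R-R_i\|_F)$ and bounded second and third derivatives. By the chain rule, the third derivatives of $E\mathcal L$ are $O(n^{-1/2})$ on bounded sets of $x$.

Stationarity therefore gives $\hat x=-\mathcal F^{-1}\nabla_x\mathcal L(0)+o_P(1)$. Uniform integrability makes the remainder of the $t$-component vanish in mean square. The leading term has covariance $\mathcal F^{-1}$, so $\mathrm{MSE}_s\sim\mathbf C_s$. This completes the proofs of Theorems 1(a) and 2. $\blacksquare$

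## Appendix E: Lower Bounds for All Estimators

*Proof of Theorem 1(b).* If $L$ is bounded along a subsequence, so are $\rho$ and $n$. By (F4), the Kullback–Leibler divergence between any two parameter values is then $O(M\rho^2)=O(1)$, which rules out consistency.

Let $L\to\infty$, so that eventually $n\le c_0\log L$. Since $n\ge L\rho/(1+\rho)$, we have $\rho\to0$. Let $\ell_\psi$ be the likelihood ratio against pure noise, and put $B_i=H_i(\psi)AH_i(\psi)^H$, with $B_i'$ defined likewise at $\psi'$. Gaussian integration gives
$$
E_0[\ell_\psi\ell_{\psi'}]=\prod_i\det(I-B_iB_i')^{-1}\le\exp\Big(2\sum_i\operatorname{Tr}B_iB_i'\Big)\le e^{CnX}.
$$
Here $X\in[0,1]$ is the average of $|a(u_l(p^q))^Ha(u_l(p'^{q'}))|^2$ over $l,q,q'$.

Draw $\psi,\psi'$ independently and uniformly from a ball in $\Psi_0$. The bearing sines have bounded densities, and the squared array pattern has integral $O(1/L)$. Hence $EX\le C/L$. Since $e^{CnX}\le1+Xe^{Cn}$, the $\chi^2$-divergence of the resulting mixture from pure noise is $O(L^{Cc_0-1})$. This tends to zero if $c_0$ is small.

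Two small balls that remain separated under relabeling thus give mixtures whose total variation distance tends to zero. An estimator consistent at every point would distinguish them, by dominated convergence. This is a contradiction. $\blacksquare$

*Proof of (4).* Start from an interior point of $\Psi_0$. Vary only the position $p$ of target 1, along its line of sight from receiving array 1. On this line take two segments of length $\ell=\varepsilon L^{-1/2}$, separated by a gap of the same length. Call the $d$ paths with $l\ne1$ *weak*, and put $\zeta=(\log L)/(16\max(d,1))$.

On the weak paths, change variables from $\alpha_i^1$ to $\beta_i^1$, and restrict to $|\beta_i^1|^2\le\zeta$. Restrict every other reflectivity to the unit disc. The Gaussian density of the reflectivities is bounded below on this region, and the Jacobian is of order $L^{-d}$. So the MSE at each $p$ is at least $c(\zeta/L)^d$ times the MSE in a modified experiment, in which all these variables are independent and uniform on their discs.

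In the modified experiment, reveal all reflectivities except the weak $\beta_i^1$, and subtract the echoes of the other targets. Give $p$ the uniform prior on either segment.

The bearing at array 1 is constant, so the means of the observations at that array vary by at most $C\sqrt L\,\ell=C\varepsilon$. Replacing them by their values at one fixed point changes either data law by at most $C\varepsilon$ in total variation.

For the weak paths, the divergence of either mixture from pure noise satisfies
$$
1+\chi^2\le E_{p,p'}\exp\Big(2\zeta\sum_{i\text{ weak}}|f_i(p)^Hf_i(p')|\Big),
$$
where $p,p'$ are independent and uniform on the segment. By Assumption 3, $|u_l(p)-u_l(p')|\ge c|p-p'|$ for $l\ne1$. Thus $|f_i(p)^Hf_i(p')|\le C/(L|p-p'|)$.

If $|p-p'|\ge L^{-3/4}$, the exponent is $O(L^{-1/4}\log L)$. The opposite event has probability at most $2L^{-1/4}/\varepsilon$, and the exponential never exceeds $L^{1/8}$. Hence $\chi^2\to0$.

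For small fixed $\varepsilon$ and large $L$, the two data laws are therefore within $1/2$ in total variation. Any test between them has average error probability at least $1/4$. The two sets of configurations are at distance $\ell$, even after relabeling, so every estimator has average squared error at least $\ell^2/16$. Multiplying by $c(\zeta/L)^d$ gives (4). $\blacksquare$

## Appendix F: Useful Inequalities

Write $\|X\|_m=(E|X|^m)^{1/m}$.

**(F1) Gaussian forms.** For a standard complex Gaussian vector $\xi$, a Hermitian matrix $X$, a vector $x$ and $m\ge2$,
$$
\|\xi^HX\xi-\operatorname{Tr}X\|_m\le C(\sqrt m\|X\|_F+m\|X\|),\qquad\|x^H\xi\|_m\le C\sqrt m\,|x|.
$$
The first is the moment form of the Hanson–Wright inequality [16].

**(F2) Suprema.** Let $Z$ be a continuously differentiable random field on a union of $\mathcal N$ balls of radius $r$ in a fixed dimension $k$. For $m\ge\max(k+1,\log\mathcal N)$,
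$$
\big\|\sup|Z|\big\|_m\le C\sup_x\big(\|Z(x)\|_m+r\|\nabla Z(x)\|_m\big).
$$
On one ball, this follows from Morrey's inequality with exponent $k+1$, Jensen's inequality and Fubini's theorem. The union costs a factor $\mathcal N^{1/m}\le e$. By Markov's inequality, the supremum exceeds $e$ times the right side with probability at most $e^{-m}$. The probability bounds above take $m$ to be a large multiple of $y$.

**(F3) Van Trees inequality** [17]. Consider a smooth Gaussian model with a two-dimensional parameter and Fisher information $\mathcal F(p)$. For a smooth compactly supported prior density $\varpi$ with $I_\varpi=\int|\nabla\varpi|^2/\varpi<\infty$, every estimator has Bayes MSE at least
$$
\frac4{\int\operatorname{Tr}\mathcal F(p)\,\varpi(p)\,dp+I_\varpi}.
$$

**(F4) Gaussian divergence.** If the eigenvalues of $R$ and $\tilde R$ lie in a fixed compact subset of $(0,\infty)$, then
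$$
\operatorname{Tr}(\tilde R^{-1}R-I)-\log\det(\tilde R^{-1}R)\asymp\|\tilde R-R\|_F^2,
$$
with constants independent of the dimension. This follows by applying $x-1-\log x\asymp(x-1)^2$ to the eigenvalues of $\tilde R^{-1/2}R\tilde R^{-1/2}$.

## References

[1] P. Khomchuk, R. S. Blum, and I. Bilik, "Performance analysis of target parameters estimation using multiple widely separated antenna arrays," arXiv:1606.05043, 2016.

[2] Q. He, R. S. Blum, and A. M. Haimovich, "Noncoherent MIMO radar for location and velocity estimation: More antennas means better performance," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[3] P. Stoica and A. Nehorai, "MUSIC, maximum likelihood, and Cramér–Rao bound," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, 1989.

[4] P. Stoica and A. Nehorai, "Performance study of conditional and unconditional direction-of-arrival estimation," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 38, 1990.

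[5] M. Viberg, B. Ottersten, and A. Nehorai, "Performance analysis of direction finding with large arrays and finite data," *IEEE Trans. Signal Process.*, vol. 43, 1995.

[6] A. Renaux, P. Forster, E. Boyer, and P. Larzabal, "Unconditional maximum likelihood performance at finite number of samples and high signal-to-noise ratio," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[7] F. Athley, "Threshold region performance of maximum likelihood direction of arrival estimators," *IEEE Trans. Signal Process.*, vol. 53, 2005.

[8] M. Viberg, D. Gerosa, T. McKelvey, and T. Eriksson, "Statistical analysis of the extensive cancellation algorithm for passive radar using an imperfect reference signal," arXiv:2601.20817, 2026.

[9] C. Wen, J. Lu, Q. Jiang, and C. K. Chui, "Fisher information and the minimum mean-square error for locating closely spaced point sources," arXiv:2610.32018, 2026.

[10] K. Meng, K. Han, C. Masouros, and L. Hanzo, "Network-level ISAC: An analytical study of antenna topologies ranging from massive to cell-free MIMO," arXiv:2410.06365, 2024.

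[11] C. He, J. He, A. Abdallah, and A. M. Eltawil, "Cramér–Rao bound analysis for cell-free ISAC systems with fluid intelligent metasurfaces," arXiv:2608.16634, 2026.

[12] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[13] L. Zheng and D. N. C. Tse, "Diversity and multiplexing: A fundamental tradeoff in multiple-antenna channels," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[14] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[15] F. Gini and R. Reggiannini, "On the use of Cramér–Rao-like bounds in the presence of random nuisance parameters," *IEEE Trans. Commun.*, vol. 48, 2000.

[16] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[17] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.
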